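\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FOtwo}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\limp}{\supset}
\newcommand{\true}{\textsc{true}}
\newcommand{\false}{\textsc{false}}
\newcommand{\Two}{\mathit{Two}}
\newcommand{\Clash}{\mathit{Clash}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\Cert}{\mathit{Cert}}

\title{On Linear-Size First-Order Progression\\ and Its Limits in Decidable Fragments}
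\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Progression updates a knowledge base after an action, and in general it needs second-order logic. For local-effect, normal, and acyclic action theories of size $N$, Cla{\ss}en and Liu obtained first-order progressions of size $O(2^cN)$, $O(2^cN^2)$, and $O(2^{c+d}N)$. Here $c$ counts the locally affected atoms and $d$ is the depth of the dependencies among fluents. We show that if arities are bounded and the knowledge base entails that two objects exist, then size $O(N)$ suffices in all three cases, and also for a larger class that permits cyclic dependencies. Under the same assumptions, growth along a sequence of local-effect actions is linear in its length, and universal theories from the three classes have universal progressions of size $O(2^cN)$. The factor $2^c$ is unavoidable if the result has to be universal or to use only two variables. For acyclic two-variable theories, the factor $2^d$ can be replaced by a quasi-polynomial without leaving the fragment. It can be replaced by a polynomial if and only if branching programs have polynomial-size formulas.
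\end{abstract}

\section{Introduction}

An agent with incomplete knowledge of an unbounded domain has to keep its knowledge base (KB) up to date as it acts. In the Situation Calculus \cite{Reiter01}, this operation is called \emph{progression}. Lin and Reiter \cite{LR97} showed that it can lead from a first-order (FO) KB to one that needs second-order (SO) logic. It stays within FO logic for \emph{local-effect} and \emph{normal} action theories \cite{LL09}, and for \emph{acyclic} ones \cite{LC24}. These classes are denoted by BAT-LE, BAT-NR, and BAT-AC.

Cla{\ss}en and Liu \cite{CL26} recently bounded the size of these progressions. Their bounds, listed in Table~\ref{tab}, involve the size $N$ of the theory, the number $c$ of locally affected atoms, and the depth $d$ of the dependency graph of the fluents. They fix the vocabulary of actions and fluents, which makes $c$ and $d$ constants. Across vocabularies, however, both parameters can be proportional to $N$, and the bounds are then exponential. Even for a fixed vocabulary, the factor $2^c$ is paid again with every action. They also showed that the two-variable fragment \FOtwo{} and the universal theories with constants (UTC) are closed under these progressions.

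\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Class & Bound in \cite{CL26} & FO & UTC & \FOtwo\\
\midrule
BAT-LE & $O(2^cN)$ & $O(N)$ & $\Theta(2^cN)$ & $\Theta(2^cN)$\\
BAT-NR & $O(2^cN^2)$ & $O(N)$ & $\Theta(2^cN)$ & $\Omega(2^cN)$\\
BAT-AC & $O(2^{c+d}N)$ & $O(N)$ & $\Theta(2^cN)$ & $2^cN^{O(\log(d+2))}$\\
BAT-SW & -- & $O(N)$ & $2^cN^{O(1)}$ & $2^cN^{O(\log N)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case size of a progression for bounded arities. The FO and UTC columns assume that the KB entails the existence of two objects. In the last two columns, both the theory and its progression belong to the fragment. Their upper bounds for BAT-LE are those of \cite{CL26}.}
\label{tab}
\end{table}

Our main result (Theorem~\ref{thm:main}) removes both exponential factors and the square. If arities are bounded and the KB entails that two objects exist, there is a progression of size $O(N)$. It uses no auxiliary symbols, and the hidden constant depends only on the arity bound. The result holds for \emph{switch action theories} (BAT-SW), a class that we introduce. It contains all three earlier classes and allows cycles and unbounded out-degree in the dependency graph. Instead of forgetting the fluents one after another, we show that forgetting all non-local fluents amounts to a single reachability condition, which has a short FO definition.

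After the preliminaries in Sec.~\ref{sec:prelim}, we prove this in Sec.~\ref{sec:size}, together with a linear bound for sequences of local-effect actions and for certain sequences of normal ones. Secs.~\ref{sec:fo2} and~\ref{sec:utc} give upper and lower bounds on the cost of staying inside \FOtwo{} and UTC. Sec.~\ref{sec:related} discusses related work and what remains open.

\section{Preliminaries}
\label{sec:prelim}

We use FO logic with equality. The size $|\phi|$ of a formula is its number of atoms, connectives $\land,\lor,\lnot$, and quantifiers. The connectives $\limp$ and $\equiv$ are abbreviations, and a finite theory is identified with its conjunction. This is the measure of \cite{CL26}, except that we also count leading universal quantifiers. The difference is a constant factor whenever atoms contain boundedly many variables, and our lower bounds count atoms only. We write $\phi(P/\delta)$ for the result of replacing each atom $P(\vec t)$ by $\delta(\vec t)$, renaming bound variables as needed.

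\emph{Throughout, the arities of predicate and action symbols are at most a constant $a\geq 1$.} The number of symbols is not bounded. Constants hidden in $O(\cdot)$ depend only on $a$.

\subsection{Situation Calculus}

A basic action theory (BAT) $\D$ \cite{Reiter01} includes a finite initial KB $\D_{S_0}$, unique names axioms $\D_{una}$ for actions, and a set $\D_{ss}$ with one successor state axiom (SSA) for each fluent. All fluents are relational. We put
\[ n=|\D_{S_0}|,\qquad m=|\D_{ss}|,\qquad N=n+m. \]
Equivalence is always understood modulo $\D_{una}$.

For a ground action $\alpha$, we treat $F(\vec x,S_0)$ and $F(\vec x,\mathit{do}(\alpha,S_0))$ as atoms $F^0(\vec x)$ and $F^1(\vec x)$ over two different predicates. As in \cite{CL26}, instantiating the SSAs with $\alpha$ and simplifying with $\D_{una}$ gives a theory $\D_{ss}[\alpha]$ of size $O(m)$, with one axiom
\begin{equation}\label{eq:ssa}
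\forall\vec x.\; F^1(\vec x)\equiv\gamma_F^+(\vec x)\lor\bigl(\lnot\gamma_F^-(\vec x)\land F^0(\vec x)\bigr)
\end{equation}
for each fluent. The \emph{effect conditions} $\gamma^\pm_F$ mention only rigid symbols and predicates $G^0$.

The definition of a BAT in \cite{CL26} requires that $\D$ entails $\lnot(\gamma^+_F\land\gamma^-_F)$. By the relative satisfiability theorem \cite{PR99}, a BAT is satisfiable iff $\D_{una}\cup\D_{S_0}$ is. Applying it with $\exists\vec x(\gamma^+_F\land\gamma^-_F)$ added to the KB shows that $\D_{una}\cup\D_{S_0}$ already entails $\lnot(\gamma^+_F\land\gamma^-_F)$. In the presence of $\D_{S_0}$, axiom \eqref{eq:ssa} is therefore equivalent to the following four implications, with the arguments $\vec x$ omitted \cite{LL09,CL26}:
\begin{align}
F^1\land\lnot F^0&\limp\gamma_F^+, & \lnot F^1\land F^0&\limp\gamma_F^-, \label{eq:change}\\
\lnot F^1&\limp\lnot\gamma_F^+, & F^1&\limp\lnot\gamma_F^-. \label{eq:effect}
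\end{align}

\subsection{Progression}

We use the SO characterization of progression \cite{LR97,VL13}.

\begin{definition}\label{def:prog}
A \emph{progression} of $\D$ through $\alpha$ is a theory over the rigid symbols and the predicates $F^1$ that is equivalent to $\exists\vec F^0.\,\D_{S_0}\land\D_{ss}[\alpha]$, where $\vec F^0$ lists all predicates $F^0$.
\end{definition}

For a sequence $\alpha_1,\dots,\alpha_k$, let $F^i$ denote $F$ after the first $i$ actions, so that $\D_{ss}[\alpha_i]$ relates the predicates $F^{i-1}$ to the predicates $F^i$. Iterating Def.~\ref{def:prog}, a progression through the sequence is a theory over the rigid symbols and the $F^k$ that is equivalent to
\[ \exists\vec F^0\cdots\exists\vec F^{k-1}.\ \D_{S_0}\land\textstyle\bigwedge_{i=1}^k\D_{ss}[\alpha_i]. \]

\subsection{Forgetting}

To forget a predicate $P$ in $\Phi$ is to form $\exists P.\Phi$ \cite{LR94}. We need one known case in which this quantifier can be eliminated.

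\begin{lemma}[\cite{LR94,LL09}]\label{lem:atoms}
Suppose that $\Phi$ entails that $P$ and $P'$ agree outside the ground tuples $\vec t_1,\dots,\vec t_e$. Let
\begin{equation}\label{eq:delta}
\delta_{\vec p}(\vec x)=\bigvee_{j\le e}(\vec x=\vec t_j\land p_j)\lor\Bigl(\bigwedge_{j\le e}\vec x\neq\vec t_j\land P'(\vec x)\Bigr).
\end{equation}
Then $\exists P.\Phi$ is equivalent to the disjunction of the sentences $\Phi(P/\delta_{\vec p})$ over all $\vec p\in\{\true,\false\}^e$.
\end{lemma}
\begin{proof}
Each disjunct supplies a witness for $P$. Conversely, any witness is defined by $\delta_{\vec p}$, where $p_j$ is the truth value of $P(\vec t_j)$.
\end{proof}

\section{Size Complexity of Progression}
\label{sec:size}

Let $\Two$ be the sentence $\exists x\exists y.\,x\neq y$ about objects. A \emph{bit} $b$ is an equality $u=v$ between two object variables reserved for it, and $\exists b$ and $\forall b$ stand for $\exists u\exists v$ and $\forall u\forall v$. In models of $\Two$, bits behave exactly like quantified propositional variables.

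\subsection{BAT-LE}

An action $\alpha$ has \emph{local effects} on $F$ if both $\gamma_F^+$ and $\gamma_F^-$ are disjunctions of formulas $\vec x=\vec t\land\phi$, where $\vec t$ consists of arguments of $\alpha$ \cite{LL09}. We then call $F$ an LE fluent, and otherwise an NLE fluent. The atoms $F(\vec t)$ that arise in this way form the \emph{characteristic set}, whose cardinality is $c$. Each LE fluent contributes at most $a^a$ atoms. Its SSA entails the \emph{frame condition} that $F^0$ and $F^1$ agree on all other tuples. So Lemma~\ref{lem:atoms} applies with a formula $\delta_{\vec p}$ of constant size. In a BAT-LE, all fluents are LE.

Reading $\vec p$ as a tuple of bits turns the disjunction in Lemma~\ref{lem:atoms} into a block of quantifiers. This settles a single action. Over many actions, substituting $\delta_{\vec p}$ would still multiply the size or add a term proportional to $n$ at each step. We avoid this with a standard device for sharing repeated subformulas, due to Ferrante and Rackoff and to Solovay \cite{FR79,Avigad03,BJ10}.

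\begin{lemma}\label{lem:share}
Let $P$ occur $r$ times in $\Phi$. In models of $\Two$, the formula $\Phi(P/\delta)$ is equivalent to one of size $|\Phi|+2|\delta|+O(r+1)$. Apart from equalities, its atoms are those of $\Phi$ that do not mention $P$ and those of two copies of $\delta$.
\end{lemma}
\begin{proof}
Write $\Phi$ in prenex form $\vec Q\vec y.\chi$, which does not change its size. Let $P(\vec t_1),\dots,P(\vec t_r)$ be the occurrences of $P$, and obtain $\chi'$ by replacing them with new bits $b_1,\dots,b_r$. Take
\[
\vec Q\vec y\,\exists\vec b.\ \chi'\land
\forall\vec x\Bigl(\bigvee_i(\vec x=\vec t_i\land b_i)\limp\delta(\vec x)\Bigr)\land
\forall\vec x\Bigl(\bigvee_i(\vec x=\vec t_i\land\lnot b_i)\limp\lnot\delta(\vec x)\Bigr).
\]
For any values of $\vec y$, the last two conjuncts hold iff each $b_i$ has the truth value of $\delta(\vec t_i)$.
\end{proof}

\begin{lemma}\label{lem:local}
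Let $\alpha_1,\dots,\alpha_k$ have local effects on all fluents in a set $L$. Let $\Phi$ be an FO sentence that entails $\Two$ and the frame condition between $F^{i-1}$ and $F^i$, for all $F\in L$ and $1\le i\le k$. Then the result of forgetting all $F^i$ with $F\in L$ and $i<k$ in $\Phi$ is equivalent to an FO sentence of size $O(|\Phi|+k|L|)$, computable in polynomial time.
\end{lemma}
\begin{proof}
We argue in models of $\Two$ and conjoin $\Two$ at the end. For $i=1,\dots,k$ in turn, and for each $F\in L$, replace the current sentence $\Psi$ by $\exists\vec p.\,\Psi(F^{i-1}/\delta_{\vec p})$. Here $\delta_{\vec p}$ is \eqref{eq:delta} with $P'=F^i$ and new bits $\vec p$, and the substitution is carried out by Lemma~\ref{lem:share}. By Lemma~\ref{lem:atoms}, this forgets $F^{i-1}$. The frame conditions that are still needed do not mention $F^{i-1}$, so they remain entailed.

Let $r_{F,i}$ be the number of occurrences of $F^i$ in $\Phi$. The only step that creates occurrences of $F^i$ is the one that forgets $F^{i-1}$, and it creates two. Hence the step that forgets $F^i$ adds $O(r_{F,i}+1)$ to the size. Summing over $F$ and $i$ gives the bound.
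\end{proof}

\subsection{BAT-NR, BAT-AC, and BAT-SW}

We recall the two classes with non-local effects, following \cite{CL26}. A KB is \emph{semi-definitional} wrt $F$ if each of its sentences that mentions $F$ has the form $\forall\vec x.\,F^0(\vec x)\limp\phi(\vec x)$ or $\forall\vec x.\,\phi(\vec x)\limp F^0(\vec x)$, where $\phi$ does not mention $F$. Both classes require this of $\D_{S_0}$ for every NLE fluent.

In a BAT-NR, the effect conditions mention only LE fluents.\footnote{We read the restrictions on effect conditions as applying to LE fluents too. Otherwise a nullary fluent could record the truth of an arbitrary sentence about NLE fluents that the action erases, and there need be no FO progression.} A sentence of the KB may mention two NLE fluents. Being semi-definitional wrt both, it is then a \emph{mixed axiom} $F^0(\vec x)\limp G^0(\vec y)$, where $\vec y$ is a permutation of $\vec x$.

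In a BAT-AC, there are no mixed axioms. Each effect condition mentions at most one NLE fluent $G$, and if it does, it has the \emph{good form}
\begin{equation}\label{eq:good}
(\psi\lor G^0(\vec t))\land(\psi'\lor\lnot G^0(\vec t))\land\psi''.
\end{equation}
Here $\psi,\psi',\psi''$ do not mention $G$, and $\vec t$ consists of variables from $\vec x$ and ground terms. The \emph{dependency graph} has an edge from each NLE fluent to each fluent in its effect conditions. It must be acyclic, and $d$ is the length of its longest path.

Neither class contains the other. To define a class that contains both, fix a set $X$ of predicates that are to be forgotten. Unless stated otherwise, $X$ consists of the predicates $F^0$ of the NLE fluents. A \emph{guard} is an FO formula without predicates from $X$. Two guards are \emph{exclusive} if their conjunction is unsatisfiable. A \emph{signed predicate} $\sigma$ is $P$ or $\lnot P$ with $P\in X$, and $\bar\sigma$ is its complement. A \emph{literal over $\vec x$} is a formula $\sigma(\vec t)$ in which every argument is a variable from $\vec x$ or a ground term. \emph{Facts} and \emph{rules} are sentences of the respective forms
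\[
\forall\vec x.\ g(\vec x)\limp\lambda
\qquad\text{and}\qquad
\forall\vec x.\ g(\vec x)\land\sigma(\vec x)\limp\lambda,
\]
where $\vec x$ consists of distinct variables, $g$ is a guard, and the \emph{head} $\lambda$ is a literal over $\vec x$. We call $\sigma$ the \emph{trigger} of the rule. A \emph{switch} is a formula $\bigvee_j(g_j(\vec x)\land\lambda_j)$ with pairwise exclusive guards $g_j$, where each $\lambda_j$ is $\true$ or a literal over $\vec x$. A guard counts as a switch with one case.

\begin{definition}\label{def:sw}
A BAT is a \emph{switch action theory} (BAT-SW) wrt $\alpha$ if
\begin{enumerate}
\item every effect condition is given as a switch, and
\item every sentence of $\D_{S_0}$ is a guard, a fact, or a rule with a positive trigger $F^0$ such that $\gamma^+_F$ is a guard.
\end{enumerate}
\end{definition}

For example, an action may copy values among unary fluents $R_1,\dots,R_l$, with
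\[ \gamma^+_{R_i}(x)=\textstyle\bigvee_j(g_{ij}(x)\land R^0_j(x)),\qquad \gamma^-_{R_i}(x)=\bigvee_j(g_{ij}(x)\land\lnot R^0_j(x)), \]
where the exclusive guards $g_{i1},\dots,g_{il}$ select the source for $R_i$. These conditions are switches, although the dependency graph is complete.

\begin{proposition}\label{prop:incl}
Every BAT-LE, BAT-NR, and BAT-AC becomes a BAT-SW after an equivalent Boolean rewriting of $\D_{S_0}$ and the effect conditions that increases their size by at most a constant factor.
\end{proposition}
\begin{proof}
A semi-definitional sentence with one NLE fluent is a fact, up to contraposition. A mixed axiom is a rule with a positive trigger. It occurs only in a BAT-NR, where all effect conditions are guards. Finally, \eqref{eq:good} is equivalent to the switch
\[
(\psi\land\psi'\land\psi'')\lor(\lnot\psi\land\psi'\land\psi''\land G^0(\vec t))\lor(\psi\land\lnot\psi'\land\psi''\land\lnot G^0(\vec t)).\qedhere
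\]
\end{proof}

The following property takes the place of acyclicity. A set of facts and rules is \emph{one-sided} if, whenever it contains rules $g(\vec x)\land P(\vec x)\limp\lambda$ and $g'(\vec x)\land\lnot P(\vec x)\limp\lambda'$, the guards $g(\vec x)$ and $g'(\vec x)$ are exclusive. SSAs have this property because the new value of an atom determines the only direction in which it can have changed.

\begin{lemma}\label{lem:nf}
For a BAT-SW, $\D_{S_0}\land\D_{ss}[\alpha]$ is equivalent to a theory $T\land\Gamma$ of size $O(N)$, where $T$ is a guard and $\Gamma$ is a one-sided set of facts and rules.
\end{lemma}
\begin{proof}
A switch $\gamma=\bigvee_j(g_j\land\lambda_j)$ satisfies
\[
\gamma\Leftrightarrow\bigvee_jg_j\land\bigwedge_j(g_j\limp\lambda_j),
\qquad
\lnot\gamma\Leftrightarrow\bigwedge_j(g_j\limp\lnot\lambda_j),
\]
where the first equivalence uses exclusiveness. Insert these into \eqref{eq:change} and \eqref{eq:effect}, and split the conjunctions. The implications \eqref{eq:effect} yield only guards and facts. So do the implications \eqref{eq:change} when $F$ is LE. Let $F$ be NLE, and write $\gamma_F^\pm=\bigvee_j(g_j^\pm\land\lambda_j^\pm)$. Then \eqref{eq:change} yields the facts
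\[
F^1\land\lnot\textstyle\bigvee_jg_j^+\limp F^0,\qquad \lnot F^1\land\lnot\bigvee_jg_j^-\limp\lnot F^0,
\]
and, for the heads other than $\true$, the rules
\begin{equation}\label{eq:rules}
(F^1\land g_j^+)\land\lnot F^0\limp\lambda_j^+,\qquad(\lnot F^1\land g_j^-)\land F^0\limp\lambda_j^-.
\end{equation}
Add the sentences of $\D_{S_0}$. Each case of each switch has been copied a constant number of times, so the size is $O(N)$.

The two kinds of rules in \eqref{eq:rules} have exclusive guards, since one contains $F^1(\vec x)$ and the other $\lnot F^1(\vec x)$. If $\D_{S_0}$ contains a rule with trigger $F^0$, then $\gamma_F^+$ is a guard, and there is no rule with trigger $\lnot F^0$.
\end{proof}

Let $\M$ interpret the symbols outside $X$, and consider literals $\sigma(\vec o)$ whose arguments are objects of $\M$. Such a literal is \emph{initial} if it is the head of an instance of a fact whose guard is true. There is a \emph{step} from $\sigma(\vec o)$ to $\lambda$ if some rule has an instance $g(\vec o)\land\sigma(\vec o)\limp\lambda$ whose guard is true. A \emph{derivation} of $\lambda$ is a path of zero or more steps from an initial literal to $\lambda$. We say that $\Gamma$ \emph{clashes} in $\M$ if some literal and its complement are both derivable.

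\begin{lemma}\label{lem:clash}
If $\Gamma$ is one-sided, then $\M\models\exists X.\Gamma$ iff $\Gamma$ does not clash in $\M$.
\end{lemma}
\begin{proof}
Derivable literals are true in every expansion of $\M$ that satisfies $\Gamma$. This proves one direction.

Suppose that there is no clash, and make all derivable literals true. Let $P(\vec o)$ be an atom that has not yet received a value. As $\Gamma$ is one-sided, at most one of $P(\vec o)$ and $\lnot P(\vec o)$ has an outgoing step. Make that literal false, and choose arbitrarily if there is none. All facts now hold. Moreover, every true literal with an outgoing step is derivable. Its successors are therefore derivable, and so they are true. Hence all rules hold.
\end{proof}

We say that $\Gamma$ has \emph{width} $w$ if, in every structure, each signed predicate occurs at most $w$ times in any derivation without repeated literals.

\begin{lemma}\label{lem:width}
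Every set of facts and rules of size $O(N)$ has width $O(N^a)$, so its shortest derivations have $N^{O(1)}$ steps. For a BAT-NR, the set $\Gamma$ of Lemma~\ref{lem:nf} has width $a!$. For a BAT-AC, and in particular a BAT-LE, it has width $1$, and derivations have at most $d$ steps.
\end{lemma}
\begin{proof}
Every argument in a derivation is one of the at most $a$ arguments of its first literal, or the value of one of the $O(N)$ ground arguments in the heads of rules. This gives the first claim. In a BAT-NR, the only rules are mixed axioms, which merely permute arguments. In a BAT-AC, the only rules are those in \eqref{eq:rules}, so each step follows an edge of the dependency graph.
\end{proof}

\begin{lemma}\label{lem:linear}
Given a set $\Gamma$ of facts and rules of size $O(N)$, one can compute in polynomial time a guard sentence $\Clash$ of size $O(N)$ that holds in a model of $\Two$ iff $\Gamma$ clashes in it.
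\end{lemma}
\begin{proof}
Name the signed predicates of $\Gamma$ and their complements by binary strings of a common length $r$, where $2^r=O(N)$ and the last position gives the sign. A \emph{code} is a tuple $z=(\vec b,\vec x)$ of $r$ bits and $a$ object variables. If $\vec b$ names $\sigma$, then $z$ denotes $\sigma(\vec x)$. Here and below, $\vec x$ is truncated to the appropriate arity. Equality of codes means equivalence of corresponding bits and equality of corresponding objects, and it has size $O(r)$.

Testing the name separately in each rule would cost a factor $r$, so we decode it once. Take a bit $s_u$ for each binary string $u$ of length at most $r$, and let
\[
\Dec(\vec b,\vec s)=s_\varepsilon\land\bigwedge_{|u|<r}\bigl(s_{u0}\equiv(s_u\land\lnot b_{|u|+1})\bigr)\land\bigl(s_{u1}\equiv(s_u\land b_{|u|+1})\bigr).
\]
This formula has size $O(N)$. It says that $s_u$ is true exactly for the prefixes $u$ of $\vec b$. We write $s_\sigma$ for the bit that belongs to the name of $\sigma$, and define
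\begin{align*}
\Init_\sigma(\vec x)&=\bigvee_{\text{facts }g(\vec y)\limp\sigma(\vec t)}\exists\vec y\,(g(\vec y)\land\vec x=\vec t),\\
\Init(z)&=\exists\vec s.\ \Dec(\vec b,\vec s)\land\bigvee_\sigma(s_\sigma\land\Init_\sigma(\vec x)),\\
\Step(z,z')&=\exists\vec s\,\exists\vec s\,'.\ \Dec(\vec b,\vec s)\land\Dec(\vec b',\vec s\,')\land
\bigvee_{\text{rules }g(\vec x)\land\sigma(\vec x)\limp\tau(\vec t)}(s_\sigma\land s'_\tau\land g(\vec x)\land\vec x'=\vec t).
\end{align*}
The last two formulas have size $O(N)$. They hold exactly for the codes of initial literals and for the pairs of codes of steps, respectively.

Next we use path doubling \cite{Savitch70,SM73}. With quantifiers ranging over codes, let
\begin{align*}
\Path_0(z,z')&=(z=z')\lor\Step(z,z'),\\
\Path_{i+1}(z,z')&=\exists y\,\forall u\,\forall v.\ \bigl((u=z\land v=y)\lor(u=y\land v=z')\bigr)\limp\Path_i(u,v).
\end{align*}
By induction, $\Path_i$ expresses reachability in at most $2^i$ steps. It contains a single copy of $\Step$ and has size $O(N+ir)$. By Lemma~\ref{lem:width}, some $i=O(\log N)$ covers all shortest derivations. For this $i$, the formula
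\[ \Der(z)=\exists z_0.\ \Init(z_0)\land\Path_i(z_0,z) \]
defines the codes of derivable literals. Its size is $O(N+\log^2N)=O(N)$. Let $\Clash$ say that $\Der$ holds for two codes that differ exactly in their sign bit.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\D$ be a BAT-SW wrt a ground action $\alpha$, with bounded arities and $\D_{S_0}\models\Two$. Then $\D$ has an FO progression through $\alpha$ of size $O(n+m)$, computable in polynomial time.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:nf}, \ref{lem:clash}, and~\ref{lem:linear}, the sentence $\exists X.\,\D_{S_0}\land\D_{ss}[\alpha]$ is equivalent to $\Phi=\Two\land T\land\lnot\Clash$, which has size $O(N)$. The frame conditions of the LE fluents follow from $\D_{ss}[\alpha]$ and do not mention $X$, so $\Phi$ entails them. There are at most $m$ LE fluents. Lemma~\ref{lem:local} with $k=1$ now forgets their predicates $F^0$ within size $O(N)$.
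\end{proof}

Together with Prop.~\ref{prop:incl}, this gives:

\begin{corollary}
Every BAT-LE, BAT-NR, and BAT-AC with bounded arities and $\D_{S_0}\models\Two$ has an FO progression of size $O(n+m)$, independently of $c$ and $d$.
\end{corollary}

The bound is optimal. If the KB is a conjunction of distinct rigid nullary atoms and the action makes a list of nullary fluents true, then every progression must mention all of these symbols.

We remark that $\Two$ is needed only to provide bits. If there are two action symbols, $\D_{una}$ provides two distinct actions, and equalities between action variables can serve instead. Some such assumption is necessary unless $\mathrm{NP}\subseteq\mathrm{NC}^1/\mathrm{poly}$. To see this, let the KB be a propositional formula $\phi(\vec P,\vec Z)$ with fluents $\vec P$ and rigid atoms $\vec Z$, and let the only action make all of $\vec P$ false. In a structure with one object and one action, quantifiers and equalities are trivial. A progression of polynomial size would thus give a propositional formula of polynomial size for $\exists\vec P.\phi$.

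\subsection{Sequences of Actions}

Applying the bound of \cite{CL26} to $k$ local-effect actions in turn gives a bound exponential in $k$, even for a fixed vocabulary. In fact the growth is linear. This also holds for normal actions that share their local fluents.

\begin{theorem}\label{thm:seq}
Let $\D$ have bounded arities and $\D_{S_0}\models\Two$. Let $\alpha_1,\dots,\alpha_k$ have local effects on all fluents in a set $L$, and let all their effect conditions mention only fluents from $L$. With $X=\{F^0\mid F\notin L\}$, suppose that $\D_{S_0}$ consists of guards, facts, and rules with positive triggers. Then $\D$ has an FO progression through $\alpha_1,\dots,\alpha_k$ of size $O(n+km)$.
\end{theorem}

The condition on $\D_{S_0}$ holds if it is semi-definitional wrt the fluents outside $L$. It is vacuous for local-effect actions, where $L$ contains all fluents.

\begin{proof}
Let $F\notin L$, and let $\gamma^\pm_{F,i}$ be its effect conditions for $\alpha_i$. Define
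\[ \Psi_0[v]=v,\qquad\Psi_i[v]=\gamma^+_{F,i}\lor(\lnot\gamma^-_{F,i}\land\Psi_{i-1}[v]). \]
The predicates $F^1,\dots,F^{k-1}$ occur only in the SSAs of $F$, which define them. Forgetting them leaves $F^k(\vec x)\equiv\Psi_k[F^0(\vec x)]$. This is equivalent to the two facts
\[
\lnot\bigl(F^k(\vec x)\equiv\Psi_k[\false]\bigr)\limp F^0(\vec x),\qquad
\lnot\bigl(F^k(\vec x)\equiv\Psi_k[\true]\bigr)\limp\lnot F^0(\vec x).
\]
Each effect condition occurs once in $\Psi_k$, so these facts have total size $O(km)$ over all $F\notin L$. The instantiated SSAs of the fluents in $L$ are guards, also of total size $O(km)$. All rules come from $\D_{S_0}$ and have positive triggers, so the set of facts and rules is one-sided. Lemmas~\ref{lem:clash} and~\ref{lem:linear} forget $X$ within size $O(n+km)$, and Lemma~\ref{lem:local} forgets the remaining predicates.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:seq} also hold when the KB is a disjunction $\bigvee_j\D_j$ of KBs of the required form. Introduce rigid nullary atoms $B_j$, assert $\bigvee_jB_j$, and make each sentence of $\D_j$ conditional on $B_j$. Guards, facts, and rules keep their form. After progressing, replace the $B_j$ by existentially quantified bits. In contrast, Theorem~\ref{thm:seq} has no analogue for acyclic actions.

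\begin{proposition}
There is a BAT that entails $\Two$ and is a BAT-AC wrt each of two actions $\alpha_1,\alpha_2$, but has no finite FO progression through $\alpha_1,\alpha_2$.
\end{proposition}
\begin{proof}
Take a rigid predicate $E$, fluents $F$ and $G$, and the KB consisting of $A\neq B$ and
\[
F^0(x,y)\limp\lnot E(x,y),\quad\lnot E(x,y)\limp F^0(x,y),\quad x=B\limp G^0(x),\quad G^0(x)\limp x\neq A.
\]
For $\alpha_1$, let $\gamma_F^+(x,y)$ be $G(x)$. For $\alpha_2$, let $\gamma_F^+(x,y)$ be $\lnot G(y)$, and let $\gamma_G^-$ be $\true$. All other effect conditions are $\false$. After both actions, $G^2$ is empty and
\[ F^2(x,y)\equiv\lnot E(x,y)\lor G^0(x)\lor\lnot G^0(y). \]
Consider structures in which $G^2$ is empty and $F^2$ is total. There the progression says that some set contains $B$, omits $A$, and is closed under $E$-predecessors. In other words, no $E$-path leads from $A$ to $B$. By compactness, no FO sentence expresses this.
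\end{proof}

\section{The Two-Variable Fragment}
\label{sec:fo2}

The constructions above use many variables, so they leave the decidable fragment \FOtwo{} \cite{GKV97}. We now ask what it costs to stay inside it. In this section and the next, all terms in formulas of the fragments are object variables or object constants. Following \cite{CL26}, an \emph{\FOtwo-BAT} has predicates with at most two object arguments, and $\D_{S_0}\land\D_{ss}[\alpha]$ uses only the variables $x$ and $y$.

\paragraph{\FOtwo-BAT-LE}
Lemma~\ref{lem:atoms} gives the known upper bound $O(2^cN)$. For a matching lower bound, let $c\geq1$ and $q\geq c+2$. The theory $\D^{c,q}$ has rigid binary predicates $E_1,\dots,E_q$, nullary fluents $P_1,\dots,P_c$, and one action, which makes all $P_i$ false. Its KB is
\[
A\neq B\ \land\ \forall x\forall y.\,\lnot\Bigl(\bigwedge_{i\le c}(E_i(x,y)\equiv P_i^0)\land\bigwedge_{c<i\le q}E_i(x,y)\Bigr).
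\]
This is a BAT-LE, and hence also a BAT-NR and a BAT-AC. It has $N=\Theta(q)$ and a characteristic set of size $c$.

The \emph{label} of a pair of objects is the vector of the truth values of $E_1,\dots,E_q$ on it. Let $W=\{0,1\}^c\times\{1\}^{q-c}$. Call a structure \emph{plain} if the constants denote distinct objects and all fluents are false in the new situation. A progression of $\D^{c,q}$ holds in a plain structure iff some $\ell\in W$ is the label of no pair. The next proof adapts the recoloring argument of Uezato and Nakamura \cite{UN26} to this property.

\begin{theorem}\label{thm:fo2lower}
Every \FOtwo{} progression of $\D^{c,q}$ contains at least $q2^c$ atoms, and so has size $\Omega(2^c(n+m))$.
\end{theorem}
\begin{proof}
Let $\phi$ be a finite such progression, with $\forall$ rewritten as $\lnot\exists\lnot$. Let $\M$ be the plain structure whose objects are the vectors in $V=\mathbb{Z}_2^q$ and one further object for each constant. A pair $(u,v)\in V^2$ has label $u+v$, and all other pairs have label $0$. For $\ell\in W$, obtain $\M_\ell$ by changing every occurrence of the label $\ell$ to $(1,0,\dots,0)$. Then $\phi$ is false in $\M$ and true in $\M_\ell$.

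Consider a subformula $\exists y.\chi$ of $\phi$; the case of $\exists x.\chi$ is symmetric. Its body $\chi$ is a Boolean combination of atoms and quantified formulas. Each of the latter has at most one free variable. Its truth value in $\M$ is therefore constant on $V$, because the translations of $V$ are automorphisms of $\M$. On pairs of distinct elements of $V$, all atoms other than $E_i(x,y)$ and $E_i(y,x)$ are constant too. Insert these constant values into $\chi$, and replace both $E_i(x,y)$ and $E_i(y,x)$ by the $i$-th input. This gives a Boolean function $f_\chi$ on $\{0,1\}^q$, which does not depend on $\ell$.

Now fix $\ell\in W$. Ground atoms have the same values in $\M$ and $\M_\ell$, so some quantified subformula has different extensions in the two structures. Choose a minimal one, say $\exists y.\chi$. By minimality, in both structures the value of $\chi$ on distinct $u,v\in V$ is $f_\chi$ applied to their label. On all other pairs, $\chi$ has the same value in both structures. The labels of the pairs $(u,v)$ with a fixed $u\in V$ and $v\in V\setminus\{u\}$ are all nonzero vectors in $\M$, and all nonzero vectors except $\ell$ in $\M_\ell$. So the extensions can differ only if $\ell$ is the unique nonzero vector on which $f_\chi$ is true.

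It follows that different $\ell\in W$ yield different subformulas. Moreover, $\ell$ has at least two ones, so flipping any of its coordinates gives a nonzero vector. Thus $f_\chi$ depends on all $q$ inputs, and $\chi$ has at least $q$ atoms outside its quantified subformulas. These sets of atom occurrences are disjoint for different $\ell$.
\end{proof}

\paragraph{\FOtwo-BAT-SW}
The fragment is closed under progression for the larger class as well, and the dependence on $d$ need not be exponential. The assumption $\Two$ is not needed here.

\begin{theorem}\label{thm:fo2upper}
Every \FOtwo-BAT that is a BAT-SW wrt $\alpha$ has an \FOtwo{} progression of size $2^cN^{O(\log N)}$. For a BAT-AC, size $2^cN^{O(\log(d+2))}$ suffices.
\end{theorem}
\begin{proof}
Prop.~\ref{prop:incl} and Lemma~\ref{lem:nf} introduce no variables. Also, substituting $x$, $y$, or constants for the free variables of an \FOtwo{} formula gives an \FOtwo{} formula of the same size. Indeed, a quantified subformula has at most one free variable, so its bound variable can always be renamed.

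Let $\Lambda$ be the set of the $O(N^3)$ literals whose arguments are $x$, $y$, or constants of $\Gamma$. For $\lambda=\sigma(\vec t)$ and $\mu$ in $\Lambda$, let $\Step_{\lambda\mu}(x,y)$ be the disjunction of the formulas $g(\vec t)$ over all rules $g(\vec x)\land\sigma(\vec x)\limp\nu$ whose head becomes $\mu$ when $\vec t$ is substituted for $\vec x$. Let $\Path^0_{\lambda\mu}$ be $\true$ if $\lambda=\mu$, and $\Step_{\lambda\mu}$ otherwise. Put
\[ \Path^{i+1}_{\lambda\mu}=\bigvee_{\nu\in\Lambda}(\Path^i_{\lambda\nu}\land\Path^i_{\nu\mu}). \]
Let $h$ bound the number of steps in shortest derivations, and let $\Path_{\lambda\mu}$ be $\Path^i_{\lambda\mu}$ for $i=\lceil\log_2(h+1)\rceil$. Each level multiplies the size by $O(|\Lambda|)$, so this formula has size $N^{O(\log(h+2))}$. Define
\[ \rho_\mu(x,y)=\bigvee_{\text{facts }g\limp\lambda}(g\land\Path_{\lambda\mu}). \]
If an assignment satisfies $\rho_\mu$, then the value of $\mu$ under it is derivable. Conversely, a derivation starts with the head of a fact under some assignment, and it lifts step by step to a path in $\Lambda$ under the same assignment. Hence the derivable literals are exactly the values of the $\mu\in\Lambda$ under assignments that satisfy $\rho_\mu$.

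For $\mu=\sigma(\vec t)$, the set of these values of $\vec t$ is defined in \FOtwo{} as follows, where $x_1=x$ and $x_2=y$. First quantify existentially the variables of $\rho_\mu$ that do not occur in $\vec t$. Then simultaneously rename each variable of $\vec t$ to $x_j$, where $j$ is its first position in $\vec t$. Finally, conjoin the equalities $x_j=t_j$ for the renamed tuple. Let $\Der_\sigma(\vec x)$ be the disjunction of these formulas over all $\mu$ with signed predicate $\sigma$. By Lemma~\ref{lem:clash}, forgetting $X$ yields the \FOtwo{} sentence
\[ T\land\bigwedge_{P\in X}\lnot\exists\vec x\,(\Der_P(\vec x)\land\Der_{\lnot P}(\vec x)) \]
of size $N^{O(\log(h+2))}$. Forgetting the LE fluents by Lemma~\ref{lem:atoms} stays in \FOtwo{} and costs a factor $O(2^c)$, since each atom is replaced at most once. By Lemma~\ref{lem:width}, we can take $h=N^{O(1)}$ in general and $h=d$ for a BAT-AC.
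\end{proof}

\paragraph{\FOtwo-BAT-AC}
Whether the quasi-polynomial can be replaced by a polynomial is equivalent to a well-known open problem. A \emph{branching program} is a finite directed acyclic graph with a start node, an accepting sink, and a rejecting sink. Each inner node tests one Boolean input and has one successor for each outcome.

\begin{theorem}\label{thm:bp}
The following are equivalent.
\begin{enumerate}
\item Every \FOtwo-BAT that is a BAT-AC has an \FOtwo{} progression of size $2^cN^{O(1)}$.
\item The same holds for those theories that have $c=0$ and entail $\Two$.
\item Every branching program with $s$ nodes is equivalent to a propositional formula of size $s^{O(1)}$, that is, $\mathrm{L}/\mathrm{poly}=\mathrm{NC}^1/\mathrm{poly}$.
\end{enumerate}
\end{theorem}

The reason is that derivations in a BAT-AC are deterministic and can simulate any branching program. The proof is in the appendix.

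\section{Universal Theories with Constants}
\label{sec:utc}

A UTC theory consists of sentences $\forall\vec y.\phi$ with $\phi$ quantifier-free. In a \emph{UTC-BAT}, $\D_{S_0}\land\D_{ss}[\alpha]$ is such a theory. Its effect conditions are thus quantifier-free. In Lemma~\ref{lem:nf}, $T$ is then universal, and all guards in $\Gamma$ are quantifier-free. Bernays--Sch\"onfinkel (BS) sentences additionally allow existential quantifiers in front of the universal ones.

\paragraph{UTC-BAT-SW}
Path doubling alternates quantifiers, so Lemma~\ref{lem:linear} cannot be used. Instead we quantify over a whole derivation at once. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:cert}
Let $\Gamma$ be a set of facts and rules with quantifier-free guards, size $O(N)$, and width $w$. There is an existential guard sentence $\Clash$ of size $O(w^2N)$ that holds in a model of $\Two$ iff $\Gamma$ clashes in it.
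\end{lemma}

\begin{theorem}\label{thm:utc}
Let $\D$ be a UTC-BAT with bounded arities and $\D_{S_0}\models\Two$. If $\D$ is a BAT-LE, BAT-NR, or BAT-AC wrt $\alpha$, then it has a BS progression of size $O(n+m)$ and a UTC progression of size $O(2^c(n+m))$. If it is a BAT-SW, the same holds with sizes $N^{O(1)}$ and $2^cN^{O(1)}$.
\end{theorem}
\begin{proof}
Take $\Clash$ from Lemma~\ref{lem:cert}. In $T\land\lnot\Clash$, substitute the quantifier-free formula \eqref{eq:delta} for the predicate $F^0$ of each LE fluent. After prenexing, this gives a universal formula $U(\vec p)$ of size $O(w^2N)$ with $c$ propositional parameters. By Lemmas~\ref{lem:atoms} and~\ref{lem:clash}, a model of $\Two$ satisfies the progression iff it satisfies $U(\vec p)$ for some truth values $\vec p$. Reading $\vec p$ as bits, $\Two\land\exists\vec p.\,U(\vec p)$ is a progression, and its prenex form is a BS sentence.

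For UTC, take the disjunction of the $2^c$ instances of $U$, rename their variables apart, and move the quantifiers to the front. It remains to replace $\Two$. Let $A_1,\dots,A_r$ be the $O(n)$ constants of $\D_{S_0}$. In any model of the universal theory $\D_{S_0}$, their values form a submodel, which satisfies $\Two$. So $\D_{S_0}$ entails $\bigvee_iA_1\neq A_i$, which in turn entails $\Two$, and we conjoin this sentence. If there are no constants, every one-element substructure of a model is a model. Then $\D_{S_0}$ is inconsistent, and $\false$ is a progression.

The size bounds follow from the bounds on $w$ in Lemma~\ref{lem:width}.
\end{proof}

Satisfiability of BS sentences is in NEXPTIME \cite{Lewis80}. Universal queries against the linear-size BS progression can hence be decided in coNEXPTIME, which is also the bound for a UTC knowledge base.

\paragraph{UTC-BAT-LE}
If the result has to be purely universal, the bound $O(2^c(n+m))$ is tight for all three classes. The witness is again $\D^{c,q}$, which is a UTC-BAT and entails $\Two$.

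\begin{theorem}\label{thm:utclower}
Every UTC progression of $\D^{c,q}$ contains at least $q2^c$ atoms, and so has size $\Omega(2^c(n+m))$.
\end{theorem}
\begin{proof}
Take a plain structure that has, besides the values of the constants, two new objects $u_\ell,v_\ell$ for each $\ell\in W$. Give $(u_\ell,v_\ell)$ the label $\ell$, and give all other pairs the label $0$. The progression is false in this structure. So one of its sentences $\forall\vec y.\phi$ has a falsifying assignment $\vec o$.

Flipping any one of the $q2^c$ atoms $E_i(u_\ell,v_\ell)$ removes the only pair with label $\ell$. This makes the progression true, and with it $\phi(\vec o)$. As $\phi$ is quantifier-free, each of these atoms must occur in $\phi(\vec o)$.
\end{proof}

The gap between FO logic and the two fragments persists for a fixed vocabulary of actions and fluents.

\begin{corollary}
For every $k\geq1$, there is a local-effect BAT of size $O(k)$ in both \FOtwo{} and UTC, with one fluent and one action symbol, and a sequence of $k$ actions with the following property. There is an FO progression of size $O(k)$, while every progression in \FOtwo{} or UTC has size at least $k2^k$.
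\end{corollary}
\begin{proof}
In $\D^{k,k+2}$, replace $P_i$ by $P(A_i)$. Let $\mathit{reset}(x)$ make $P(x)$ false, and take the sequence $\mathit{reset}(A_1),\dots,\mathit{reset}(A_k)$. Theorem~\ref{thm:seq} gives the upper bound. In plain structures, the progression still says that some $\ell\in W$ labels no pair. This is all that the proofs of Theorems~\ref{thm:fo2lower} and~\ref{thm:utclower} use.
\end{proof}

\section{Related Work and Discussion}
\label{sec:related}

The closest work is that of Cla{\ss}en and Liu \cite{CL26}, who analyze the progression methods of Liu and Lakemeyer \cite{LL09} and of Liu and Cla{\ss}en \cite{LC24}. We have taken the three classes, the decomposition of SSAs into four implications, and Lemma~\ref{lem:atoms} from this line of work. Liu and Cla{\ss}en \cite{LC25} studied when FO progression can be iterated, and established this for disjunctive normal theories and for a larger class called PANACK. The contribution of Theorem~\ref{thm:seq} is therefore its size bound. We make no claim about the size of PANACK progressions or about how that class relates to BAT-SW.

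Compact belief states are also the goal of logical filtering. Shirazi and Amir \cite{SA05} give compactness guarantees for FO belief states under STRIPS actions, among others. Shahaf and Amir \cite{SA07} achieve growth linear in the number of actions by representing propositional belief states as circuits. Our progressions are ordinary formulas over the current fluents and the rigid symbols. Liberatore \cite{Liberatore20} studies size after forgetting in propositional logic.

Several of our tools are classical. Simulating truth values by two objects and sharing repeated subformulas are the usual means of eliminating definitions \cite{FR79,Avigad03,BJ10}. Path doubling with a single recursive occurrence goes back to \cite{Savitch70,SM73}. Lemma~\ref{lem:clash} is a unit propagation argument of the kind known for renamable Horn formulas \cite{Lewis78}, and the link between SO quantification over binary clauses and reachability appears in \cite{Graedel92}. What we add is that SSAs with switches yield one-sided rules, so that these tools apply to all non-local fluents at once. Uezato and Nakamura \cite{UN26} proved a bound of $k2^k$ atoms for translating a certain three-variable formula into \FOtwo. Theorem~\ref{thm:fo2lower} applies their method to a sentence that arises by progression.

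Some questions remain open. For normal theories in \FOtwo, we have not closed the gap between $\Omega(2^cN)$ and the bound $O(2^cN^2)$ of \cite{CL26}. For acyclic theories in \FOtwo, Theorem~\ref{thm:bp} shows that settling the existence of a bound $2^cN^{O(1)}$ would settle a basic problem of circuit complexity. Finally, our results concern size, and a short progression need not be easy to reason with. For universal theories, the BS progression combines linear size with decidable queries, and it would be useful to learn how it performs in practice.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:bp}}

Clearly (1) implies (2).

\paragraph{(3) implies (1).}
We modify the proof of Theorem~\ref{thm:fo2upper}. In a BAT-AC, all rules with a given trigger come from one switch in \eqref{eq:rules}, so their guards are pairwise exclusive. Under any assignment, each $\lambda\in\Lambda$ therefore has at most one $\nu$ for which $\Step_{\lambda\nu}$ is true.

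Treat the formulas $\Step_{\lambda\nu}$ as Boolean inputs. A branching program can test whether $\mu$ is reached from $\lambda$ within $d$ steps. Its nodes record the number of steps made, the current literal, and the next candidate successor to be tested. It thus has $O((d+1)|\Lambda|^2)=N^{O(1)}$ nodes. By (3), it is equivalent to a formula of size $N^{O(1)}$. Substitute the formulas $\Step_{\lambda\nu}$ for the inputs, and use the result as $\Path_{\lambda\mu}$. The rest of the construction is unchanged and has size $2^cN^{O(1)}$.

\paragraph{(2) implies (3).}
Take a branching program with $s$ nodes. We may assume that its start node $v_*$ is an inner node. Introduce a rigid unary predicate for each input that is tested. For an inner node $v$, let $Z_v$ be the predicate of the input tested at $v$, let $v_0$ and $v_1$ be its successors, and introduce a unary fluent $F_v$. Put
\[ R_v(x)=(Z_v(x)\lor F_v^0(x))\land(\lnot Z_v(x)\lor\lnot F_v^0(x)). \]
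Let $R_v$ be $\true$ at the accepting sink and $\false$ at the rejecting sink. There is one nullary action, with
\[ \gamma^+_{F_v}(x)=R_{v_1}(x)\land Z_v(x),\qquad\gamma^-_{F_v}(x)=R_{v_0}(x)\land\lnot Z_v(x). \]
The KB consists of $A\neq B$ and the two semi-definitional sentences that express $\forall x.R_{v_*}(x)$. The two effect conditions of each fluent exclude each other and are in good form. The dependency graph is contained in the graph of the program. We thus have an \FOtwo-BAT that is a BAT-AC, with $N=O(s)$. Also $c=0$, since the fluents are unary and the action has no arguments.

For an input $\vec z$, let $\M_{\vec z}$ have the two objects $A$ and $B$, and let any other constants denote $A$. Each rigid predicate takes the value of its input on both objects, and $F_v^1$ is interpreted like $Z_v$. If $Z_v$ is true, then $R_v$ is $\lnot F_v^0$, and the SSA of $F_v$ reduces to $R_{v_1}\lor F_v^0$. If $Z_v$ is false, then $R_v$ is $F_v^0$, and the SSA reduces to $R_{v_0}\lor\lnot F_v^0$. In both cases it says $R_v\limp R_{v'}$, where $v'$ is the successor selected by $\vec z$.

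Choosing the $F_v^0$ amounts to choosing the $R_v$ freely at the inner nodes. So the progression holds in $\M_{\vec z}$ iff some set of nodes contains $v_*$, is closed under the selected edges, and omits the rejecting sink. This is the case iff the program accepts $\vec z$.

By (2), there is an \FOtwo{} progression $\phi$ of size $s^{O(1)}$. We turn it into a propositional formula by Spira's balancing argument \cite{Spira71}. In $\M_{\vec z}$, each subformula denotes one of the $16$ sets of assignments to $x$ and $y$. Thus $\phi$ is a term over a fixed $16$-element algebra with unary and binary operations, and the value of each leaf depends on at most one input. Let $S(t)$ be the propositional formula size needed to say that such a term with at most $t$ nodes has a given value. For large $t$, a term with $t$ nodes has a subterm $\psi$ with between $t/3$ and $2t/3+1$ nodes. The term has value $\beta$ iff, for one of the $16$ values $\beta'$, the subterm $\psi$ has value $\beta'$ and the term with $\psi$ replaced by the constant $\beta'$ has value $\beta$. Hence
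\[ S(t)\leq32\,S(2t/3+1)+O(1), \]
and $S$ is polynomially bounded. This gives a formula of size $s^{O(1)}$ for the program. \qed

\subsection*{Proof of Lemma~\ref{lem:cert}}

We build a directed multigraph. Its nodes are the pairs $j=(\sigma,i)$, where $\sigma$ or $\bar\sigma$ occurs in $\Gamma$ and $1\le i\le w$. Each rule $g(\vec x)\land\sigma(\vec x)\limp\tau(\vec t(\vec x))$ contributes an edge from $(\sigma,i)$ to $(\tau,i')$ for all $i,i'\le w$. Give each node $j$ a tuple $\vec x_j$ of object variables and two bits, $u_j$ (``used'') and $f_j$ (``final''). Give each edge $e$ a bit $p_e$. With $\Init_\sigma$ as in Lemma~\ref{lem:linear}, let $\Cert$ be the conjunction of the following:
\begin{enumerate}
\item[(a)] $p_e\limp u_j\land g(\vec x_j)\land\vec x_{j'}=\vec t(\vec x_j)$, for each edge $e$ from $j$ to $j'$ and its rule;
\item[(b)] $u_j\limp\Init_\sigma(\vec x_j)\lor\bigvee_{e\text{ into }j}p_e$, for each node $j=(\sigma,i)$;
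\item[(c)] $f_j\limp u_j$, for each node $j$;
\item[(d)] for each node $j$, at most one of $f_j$ and the bits $p_e$ of the edges leaving $j$ is true.
\end{enumerate}
To say that at most one of $b_1,\dots,b_r$ is true, we use the sequential encoding \cite{Sinz05},
\[ \exists\vec b'.\ \bigwedge_{i\le r}(b_i\limp b'_i)\land\bigwedge_{i<r}(b'_i\limp b'_{i+1}\land\lnot b_{i+1}), \]
which has size $O(r)$. Each rule is copied $w^2$ times and each fact $w$ times, so $\Cert$ has size $O(w^2N)$. All its quantifiers are existential and occur positively.

Suppose that $\sigma(\vec o)$ is derivable. A shortest derivation uses each signed predicate at most $w$ times, so its literals can be placed on distinct nodes. Make $u_j$ true on these nodes, $p_e$ true on the edges of its steps, and $f_j$ true on the last node. Make all other bits $u_j$, $p_e$, $f_j$ false. This satisfies $\Cert$, with $f_j$ true and $\vec x_j=\vec o$ at some node $j=(\sigma,i)$.

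Conversely, suppose that $\Cert$ holds and $f_{j_0}$ is true, where $j_0=(\sigma,i)$. By (c), $j_0$ is used. As long as the literal at the current node $j_r$ is not initial, (b) provides a true edge from some node $j_{r+1}$ into $j_r$. By (a), $j_{r+1}$ is used, and the edge is a step between the two literals. No node repeats in this walk. For otherwise let $j_{r'}=j_r$ with $r<r'$ be the first repetition. If $r=0$, then $j_0$ is final and has a true outgoing edge. If $r>0$, then $j_r$ has true edges to the distinct nodes $j_{r-1}$ and $j_{r'-1}$. Both cases contradict (d). The walk therefore ends at an initial literal, and its reverse is a derivation of $\sigma(\vec x_{j_0})$.

Let $\Cert'$ be a copy of $\Cert$ with new, primed variables. The existential closure of
\[
\Cert\land\Cert'\land\bigvee_{\sigma,i,i'}\bigl(f_{(\sigma,i)}\land f'_{(\bar\sigma,i')}\land\vec x_{(\sigma,i)}=\vec x'_{(\bar\sigma,i')}\bigr)
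\]
holds iff two complementary literals are derivable. Its prenex form is the required sentence. \qed

\end{document}
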